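\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\bB}{\mathbf B}\newcommand{\bC}{\mathbf C}
\newcommand{\bE}{\mathbf E}\newcommand{\bR}{\mathbf R}
\newcommand{\bW}{\mathbf W}\newcommand{\bX}{\mathbf X}
\newcommand{\be}{\mathbf e}\newcommand{\bff}{\mathbf f}
\newcommand{\bu}{\mathbf u}\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}\newcommand{\by}{\mathbf y}
\newcommand{\cD}{\mathcal D}\newcommand{\cF}{\mathcal F}
\newcommand{\cJ}{\mathcal J}\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}\newcommand{\cN}{\mathcal N}
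\newcommand{\cO}{\mathcal O}\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}\newcommand{\cZ}{\mathcal Z}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}

\title[Rank mirroring in restarted block GMRES]{Rank mirroring and attainable
convergence behavior of restarted block GMRES without breakdown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine all finite sequences of positive definite residual Gram matrices
that restarted block GMRES can generate, for constant or non-decreasing cycle
lengths and matrices of sufficiently large order. Soodhalter showed that a
Loewner-monotone sequence is attainable if every restart is preceded by a strict
decrease. We remove this hypothesis: a monotone sequence is attainable if and
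only if it satisfies explicit rank inequalities at each restart. The directions
of stagnation play no role, and a $4\times4$ example shows that, contrary to a
proposition in that work, stagnation need not be mirrored in the same direction.
The matrix may have any nonzero eigenvalues. The Ritz values may be prescribed
too, subject only to a necessary condition on the zero ones, at every iteration
except the stagnating iterations that lie in the mirror image of an
end-of-cycle stagnation.
\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the system with several right-hand sides
\begin{equation}\label{eq:system}
  A\bX=\bB,\qquad A\in\C^{n\times n}\text{ nonsingular},\quad
  \bB\in\C^{n\times p},
\end{equation}
and the block GMRES method (bl-GMRES), restarted every $M$ iterations, in exact
arithmetic. The size of the block residual $\bR_j^{(k)}$ at iteration $j$ of
cycle $k$ is recorded by its Gram matrix
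$G_j^{(k)}=(\bR_j^{(k)})^*\bR_j^{(k)}$. We ask which sequences of Gram matrices
can occur. As in \cite{KS,S25}, we take them to be positive definite, which
means that the block Arnoldi process does not break down.

Soodhalter \cite{S25} proved that monotonicity is sufficient if no direction
stagnates in the iteration preceding a restart. For end-of-cycle stagnation
that paper has no attainability theorem. It proposes instead that stagnation
reappears after the restart in the same direction and for the same number of
iterations. We show that this fails for $p>1$, and we find the exact
restriction. For sufficiently large $n$, a finite monotone sequence is
attainable if and only if
\begin{equation}\label{eq:intro}
  \rank\bigl(G_0^{(k+1)}-G_j^{(k+1)}\bigr)
  -\rank\bigl(G_0^{(k+1)}-G_{j-1}^{(k+1)}\bigr)
  \le\rank\bigl(G_{M-j}^{(k)}-G_M^{(k)}\bigr)
\end{equation}
at every restart and for $1\le j\le M$. This is Theorem~\ref{thm:main}, which
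also allows non-decreasing cycle lengths and gives an explicit sufficient order
$n$. It assigns the eigenvalues of $A$, and the Ritz values at every iteration
that either does not stagnate or is not in the mirror image of an end-of-cycle
stagnation. The theorem of \cite{S25} corresponds to the case in which the
right-hand side of \eqref{eq:intro} is always $p$.

\subsubsection*{Notation}
Block vectors are bold capitals and vectors are bold lower-case letters. We
write $P_{\cX}$ for the orthogonal projector onto $\cX$, $\cX\ominus\cY$ for the
orthogonal complement of $\cY$ in $\cX$, and $\succeq$, $\succ$ for the Loewner
order. A property of the elements of a finite-dimensional complex vector space
is \emph{generic} if it holds outside the zero set of a nonzero polynomial.

\subsubsection*{Organization of the paper}
Section~\ref{sec:review} recalls bl-GMRES and the known attainability results.
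Section~\ref{sec:mirror} derives the rank inequalities.
Section~\ref{sec:cycle} constructs a single cycle that is compatible with what
it inherits from its predecessor, and Section~\ref{sec:restart} joins the cycles
and proves the main theorem. Section~\ref{sec:conclusions} lists what remains
open. Some auxiliary facts are collected in Appendix~\ref{app}.

\section{Bl-GMRES and admissible convergence}\label{sec:review}

Consider one cycle, started from a residual $\bR=\bR_0$. Let
$\cK_j=\cK_j(A,\bR)$ be the column span of $[\bR,A\bR,\dots,A^{j-1}\bR]$, with
$\cK_0=\{0\}$. The bl-GMRES residuals and their Gram matrices are
\[
  \bR_j=(I-P_{A\cK_j})\bR,\qquad G_j=\bR_j^*\bR_j .
\]
The normalizing quantities $F_j$ used in \cite{KS,S25} are the Cholesky factors
of the $G_j$, so the two carry the same information. The \emph{Ritz values} at
iteration $j$ are the eigenvalues of $H_j=P_{\cK_j}A|_{\cK_j}$. We say that
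iteration $j$ \emph{stagnates in the direction} $\bu\ne0$ if
$\bR_j\bu=\bR_{j-1}\bu$, and that it \emph{stagnates} if there is such a
direction. The following facts are essentially known; see \cite{KS,S17}.

\begin{lemma}\label{lem:basic}
Let $0\le i<j$.
\begin{enumerate}
\item[(i)] $G_i-G_j=(\bR_i-\bR_j)^*(\bR_i-\bR_j)$. In particular,
$G_i\succeq G_j$, and $\bR_i\bu=\bR_j\bu$ if and only if $\bu\in\ker(G_i-G_j)$.
\item[(ii)] $\range(G_0-G_j)=\range[\bR^*A\bR,\dots,\bR^*A^j\bR]$.
\item[(iii)] $G_j\succ0$ if and only if $\dim\cK_{j+1}=(j+1)p$. In that case
$\dim\ker H_j=\dim\ker(G_{j-1}-G_j)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The columns of $\bR_i-\bR_j$ lie in $A\cK_j$ and are therefore orthogonal to
those of $\bR_j$. This gives (i), and (ii) follows from
$G_0-G_j=\bR^*P_{A\cK_j}\bR$. Since $\cK_{i+1}=A\cK_i\oplus\range\bR_i$ and $A$
is nonsingular, $\dim\cK_{j+1}=\sum_{i\le j}\rank G_i$. This proves the first
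part of (iii). Let the $p$ columns of $\bW$ be an orthonormal basis of
$A\cK_j\ominus A\cK_{j-1}$, so that $G_{j-1}-G_j=\bR^*\bW\bW^*\bR$. A vector
$\bx\in\cK_j$ lies in $\ker H_j$ exactly when $A\bx$ is orthogonal to
$\cK_j=\range\bR+A\cK_{j-1}$, that is, when $A\bx=\bW\bw$ with
$\bR^*\bW\bw=0$. The second part follows.
\end{proof}

\begin{definition}\label{def:compatible}
A monic polynomial $\chi$ is \emph{compatible with} an integer $d\ge0$ if
either $d=0$ and $\chi(0)\neq0$, or $d\ge1$ and $z^d$ divides $\chi$.
\end{definition}

By Lemma~\ref{lem:basic}(iii), in the absence of breakdown the characteristic
polynomial of $H_j$ has degree $jp$ and is necessarily compatible with
$\dim\ker(G_{j-1}-G_j)$.

\subsection{Known attainability results}
For $p=1$ and no restarts, Greenbaum, Pt\'ak and Strako\v s \cite{GPS} showed
that every non-increasing positive sequence of residual norms is attainable with
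any nonzero eigenvalues. Duintjer Tebbens and Meurant \cite{DM12} added the Ritz
values. With restarts, Vecharynski and Langou \cite{VL} prescribed the norms at
the ends of the cycles. Duintjer Tebbens and Meurant \cite{DM20} then treated
all iterations, for fewer than $n$ iterations in total. They found that $s$
stagnating iterations at the end of a cycle force $s$ stagnating iterations at
the start of the next, and that this is the only further restriction.

For $p>1$, Kub\'inov\'a and Soodhalter \cite{KS} proved that without restarts
every Loewner-monotone positive definite sequence is attainable. The result
closest to ours is the following.

\begin{theorem}[{paraphrasing \cite[Section 5.4]{S25}}]\label{thm:source}
Let $G_j^{(k)}\succ0$, $0\le j\le M-1$, $1\le k\le\ell$, be non-increasing in
the order of the iterations, with $G_{M-1}^{(k)}\succ G_0^{(k+1)}$ for $k<\ell$.
Then restarted bl-GMRES with cycle length $M$ generates these Gram matrices for
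some system \eqref{eq:system} of order $\ell Mp$.
\end{theorem}

Eigenvalues and Ritz values are also assigned in \cite{S25}, under the same
hypothesis at the restarts.

\subsection{A polynomial description of one cycle}
Bl-GMRES is commonly described by matrix polynomials \cite{KS,SG}, and block
Krylov subspaces without breakdown are isometric to spaces of polynomials
\cite{RV}. We use this correspondence in the reverse direction: the inner
product is chosen first, and the matrix is found afterwards.

Let $\PP=\C^p[z]$, and let $\PP_j$ consist of its elements of degree at most
$j$, so that $\PP_0=\C^p$ and $\PP_{-1}=\{0\}$. For $f=\sum_iz^i\bff_i$ put
$f(A)\circ\bR=\sum_iA^i\bR\bff_i$. An inner product on $\PP_M$ defines
$p\times p$ matrix polynomials $Q_j$ and $\Pi_j$, $j\le M$, by
\begin{equation}\label{eq:QPi}
  Q_j\bu=\bu-P_{z\PP_{j-1}}\bu,\qquad
  \Pi_j\bu=z^j\bu-P_{\PP_{j-1}}(z^j\bu)\qquad(\bu\in\C^p).
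\end{equation}
Thus $\deg Q_j\le j$ and $Q_j(0)=I$, while $\Pi_j$ is monic of degree $j$.

\begin{lemma}\label{lem:model}
If $f\mapsto f(A)\circ\bR$ is an isometry of $\PP_M$ into $\C^n$, then
$\bR_j\bu=(Q_j\bu)(A)\circ\bR$ and $\det(zI-H_j)=\det\Pi_j(z)$ for
$1\le j\le M$.
\end{lemma}

\begin{proof}
The isometry maps $z\PP_{j-1}$ onto $A\cK_j$ and $\PP_{j-1}$ onto $\cK_j$. It
turns $H_j$ into the operator $f\mapsto zf-\Pi_j\bff_{j-1}$ on $\PP_{j-1}$,
whose matrix is the block companion matrix of $\Pi_j$.
\end{proof}

\section{Mirroring of stagnation}\label{sec:mirror}

We now consider $\ell$ cycles of lengths $M_1,\dots,M_\ell\ge1$, with
$\bR_0^{(1)}=\bB$ and $\bR_0^{(k+1)}=\bR_{M_k}^{(k)}$.

\subsection{The direction of stagnation is not mirrored}
The proposition in \cite[Section 5.1]{S25} asserts that if the last $s$
iterations of a cycle stagnate in a direction $\bu$, then so do the first $s$
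iterations of the next cycle. Here is a counterexample.

\begin{example}\label{ex:four}
Let $p=2$, $M_1=M_2=1$, and
\[
  A=\begin{bmatrix}0&0&0&1\\0&1&0&0\\1&0&0&0\\0&1&1&0\end{bmatrix},
  \qquad \bB=[\be_1,\ \be_2].
\]
Both $A$ and $[\bB,A\bB]$ are nonsingular. Since $A\bB=[\be_3,\ \be_2+\be_4]$,
the first cycle ends with $\bR_1^{(1)}=[\be_1,\ \frac12(\be_2-\be_4)]$. Then
$A\bR_1^{(1)}=[\be_3,\ \frac12(\be_2+\be_4-\be_1)]$, and the second cycle ends
with $\bR_1^{(2)}=[\frac13(2\be_1+\be_2+\be_4),\ \frac12(\be_2-\be_4)]$. The
successive Gram matrices are
\begin{equation}\label{eq:example}
  \diag(1,1),\qquad\diag(1,\tfrac12),\qquad\diag(\tfrac23,\tfrac12).
\end{equation}
The first right-hand side stagnates before the restart but not after it.
\end{example}

The argument in \cite{S25} replaces the last residual polynomial of a cycle by
an earlier one. These two polynomials agree on $\bu$, but the next cycle uses
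all of their columns.

\subsection{Ranks are mirrored}
For Hermitian matrices $G_j^{(k)}$, $0\le j\le M_k$, $1\le k\le\ell$, define
\[
  \sigma_j^{(k)}=\rank\bigl(G_0^{(k)}-G_j^{(k)}\bigr)\quad(j\ge0),\qquad
  d_j^{(k)}=\dim\ker\bigl(G_{j-1}^{(k)}-G_j^{(k)}\bigr)\quad(j\ge1),
\]
and, for $j\ge1$,
\[
  \cN_j^{(k)}=
  \begin{cases}
    \ker\bigl(G^{(k-1)}_{M_{k-1}-j}-G^{(k-1)}_{M_{k-1}}\bigr)
      &\text{if }k\ge2\text{ and }j\le M_{k-1},\\
    \{0\}&\text{otherwise},
  \end{cases}
  \qquad\rho_j^{(k)}=p-\dim\cN_j^{(k)} .
\]
For residual Gram matrices, $\cN_j^{(k)}$ consists of the directions that
stagnate throughout the last $j$ iterations of cycle $k-1$.

\begin{proposition}\label{prop:necessary}
The Gram matrices of restarted bl-GMRES satisfy
\begin{equation}\label{eq:mirror}
  \sigma_j^{(k)}-\sigma_{j-1}^{(k)}\le\rho_j^{(k)},
  \qquad 1\le j\le M_k,\quad1\le k\le\ell .
\end{equation}
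\end{proposition}

\begin{proof}
We may assume that $k\ge2$ and $j\le M:=M_{k-1}$. Put $\bR=\bR_0^{(k)}$ and let
$\bu\in\cN_j^{(k)}$. By Lemma~\ref{lem:basic}(i),
$\bR\bu=\bR_{M-j}^{(k-1)}\bu\in\cK_{M-j+1}(A,\bR_0^{(k-1)})$. Hence
$A^j\bR\bu$ lies in $A\cK_M(A,\bR_0^{(k-1)})$, which is orthogonal to the
columns of $\bR$. Therefore
\begin{equation}\label{eq:right-null}
  \bR^*A^j\bR\,\bu=0\qquad\text{for all }\bu\in\cN_j^{(k)},
\end{equation}
so that $\rank(\bR^*A^j\bR)\le\rho_j^{(k)}$. By Lemma~\ref{lem:basic}(ii), the
left-hand side of \eqref{eq:mirror} is at most this rank.
\end{proof}

\begin{remark}
Stagnation before the restart yields \emph{right} null vectors of the matrices
$\bR^*A^j\bR$. By Lemma~\ref{lem:basic}(ii), stagnation after it requires
\emph{left} null vectors. The two coincide if $p=1$ or if $A$ is Hermitian, and
in those cases the direction is indeed mirrored.
\end{remark}

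\begin{definition}\label{def:admissible}
The sequence $\{G_j^{(k)}\}$ is \emph{admissible} if
\[
  G_0^{(k)}\succeq G_1^{(k)}\succeq\dots\succeq G_{M_k}^{(k)}\succ0
  \quad(k\le\ell),\qquad G_0^{(k+1)}=G_{M_k}^{(k)}\quad(k<\ell),
\]
and \eqref{eq:mirror} holds. Iteration $j$ of cycle $k$ is \emph{free} if
$d_j^{(k)}=0$ or $\cN_j^{(k)}=\{0\}$.
\end{definition}

Thus an iteration fails to be free only if it stagnates and, in addition, lies
in the mirror image of a stagnation at the end of the preceding cycle.

\section{Prescribing the behavior of one cycle}\label{sec:cycle}

After an end-of-cycle stagnation, part of the new Krylov subspace lies in the
old one, where the inner product has already been chosen. We show that this
inherited inner product, whatever it is, imposes nothing beyond
\eqref{eq:mirror}. Conclusion (iii) below will ensure that the following cycle
inherits no more than it must.

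\begin{proposition}\label{prop:cycle}
Let $G_0\succeq\dots\succeq G_M\succ0$ be $p\times p$ matrices, and put
$\sigma_j=\rank(G_0-G_j)$, $d_j=\dim\ker(G_{j-1}-G_j)$ and
$\cU_j=\ker(G_j-G_M)$. Let $\cN_1\supseteq\dots\supseteq\cN_M$ be subspaces of
$\C^p$ with
\begin{equation}\label{eq:dimN}
  \dim\cN_j\le p-(\sigma_j-\sigma_{j-1}),
\end{equation}
and put $\cO_j=\C^p\oplus z\cN_1\oplus\dots\oplus z^j\cN_j\subseteq\PP_j$.
Suppose that $\cO_M$ carries an inner product with
\begin{equation}\label{eq:inherit}
  \|\bu\|^2=\bu^*G_0\bu\quad(\bu\in\C^p),\qquad
  \C^p\perp z^j\cN_j\quad(1\le j\le M).
\end{equation}
For each $j$ such that $d_j=0$ or $\cN_j=\{0\}$, let $\chi_j$ be a monic
polynomial of degree $jp$ compatible with $d_j$. Then the inner product has an
extension to $\PP_M$ whose polynomials \eqref{eq:QPi} satisfy
\begin{enumerate}
\item[(i)] $\|Q_j\bu\|^2=\bu^*G_j\bu$ for all $\bu\in\C^p$ and $0\le j\le M$;
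\item[(ii)] $\det\Pi_j=\chi_j$ whenever $\chi_j$ is given;
\item[(iii)] $\{f\in\PP:\deg(Q_Mf)\le M\}=\bigoplus_{j=0}^Mz^j\cU_{M-j}$.
\end{enumerate}
\end{proposition}

The proof occupies the rest of this section.

\subsection{Coordinates for the residual}
As in \cite{GPS,KS}, we expand the residual in an orthonormal basis adapted to
the subspaces $A\cK_j$. Let $\bE_1,\dots,\bE_{M+1}$ be the block columns of the
identity of order $(M+1)p$, and set
\[
  C_j=(G_{j-1}-G_j)^{1/2}\quad(1\le j\le M),\qquad C_{M+1}=G_M^{1/2},\qquad
  \bC=\sum_{j=1}^{M+1}\bE_jC_j .
\]
Let $\cL_j=\range[\bE_1,\dots,\bE_j]$ and $\cL_0=\{0\}$. Since $C_{M+1}$ is
nonsingular, $\bC$ has rank $p$ and $\range\bC\cap\cL_M=\{0\}$.

We construct an injective linear map $\Phi:\PP_j\to\C^{(M+1)p}$ for
$j=0,1,\dots,M$ in turn, and give $\PP_j$ the norm $\|\Phi f\|$. This determines
$Q_i$ and $\Pi_i$ for $i\le j$. Let $Y_i$ be the coefficient of $z^i$ in $Q_i$,
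so that $Y_0=I$, and let $\Lambda_i=Y_0\cU_0+\dots+Y_i\cU_i$. At stage $j$ we
require:
\begin{enumerate}
\item[(a)] $\Phi\bu=\bC\bu$ for $\bu\in\C^p$, and $\Phi$ maps $z\PP_{i-1}$
bijectively onto $\cL_i$ for $1\le i\le j$;
\item[(b)] $\Phi$ is isometric on $\cO_j$ for the given inner product;
\item[(c)] $\Lambda_{i-1}\cap\range Y_i=\{0\}$ for $1\le i\le j$;
\item[(d)] $\det\Pi_i=\chi_i$ for those $i\le j$ for which $\chi_i$ is given.
\end{enumerate}
Stage $0$ is defined by (a), and (b) holds there because $\bC^*\bC=G_0$.
Property (a) implies that $\Phi$ is injective and that
\begin{equation}\label{eq:tail}
  \Phi(Q_i\bu)=\sum_{h>i}\bE_hC_h\bu .
\end{equation}

\subsection{The choices available at one iteration}
For each $j\ge1$, fix a monic matrix polynomial $\Gamma_j$ of degree $j$ with
$\Gamma_j(0)=0$ and $\Gamma_j\cN_j=\cO_j\ominus\cO_{j-1}$. To obtain it, let
$\Gamma_j\bu=z^j\bu-P_{\cO_{j-1}}(z^j\bu)$ on $\cN_j$, which has no constant
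term by \eqref{eq:inherit}, and let $\Gamma_j\bu=z^j\bu$ on a complement. We
give $\cN_j$ the norm $\|\Gamma_j\bu\|$. These objects depend only on the given
inner product.

Suppose that stage $j-1$ is complete. We extend $\Phi$ by choosing a linear map
$\Psi:\C^p\to\cL_j$ and setting $\Phi(\Gamma_j\bu)=\Psi\bu$. Write
\[
  T=\bE_j^*\Psi,\qquad\psi=\Psi|_{\cN_j},\qquad
  \cZ=\cL_j\cap(\Phi\cO_{j-1})^\perp .
\]
If $f\in z\PP_{j-1}$ has coefficient $\by$ at $z^j$, then
$f-\Gamma_j\by\in\ker(\bE_j^*\Phi)$, so $\bE_j^*\Phi f=T\by$. For
$f=(Q_j-Q_{j-1})\bu$, equation \eqref{eq:tail} therefore gives
\begin{equation}\label{eq:Y}
  Y_j=-T^{-1}C_j
\end{equation}
whenever $T$ is nonsingular. Since $C_j$ is Hermitian, (a), (b) and (c) hold at
stage $j$ provided that
\begin{enumerate}
\item[(A)] $T$ is nonsingular;
\item[(B)] $\psi$ is an isometry of $\cN_j$ into $\cZ$;
\item[(C)] $P_{\ker C_j}T$ is injective on $\Lambda_{j-1}$.
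\end{enumerate}

We need two dimension counts. First, $\cU_i\cap\ker C_i=\cU_{i-1}$ for every
$i\ge1$. By \eqref{eq:Y} and (c) at the earlier stages,
\begin{equation}\label{eq:count1}
  \dim\Lambda_{j-1}=\dim\cU_{j-1}\le d_j .
\end{equation}
Second, by (a), (b) and \eqref{eq:inherit}, we have
$\Phi\cO_{j-1}=\range\bC\oplus\Omega$ with
$\Omega\subseteq\cL_{j-1}\cap\ker\bC^*$. Hence
$\cZ\cap\cL_i=(\cL_i\cap\ker\bC^*)\ominus\Omega$ for $i=j-1$ and $i=j$. Moreover,
$\dim(\cL_i\cap\ker\bC^*)=ip-\rank[C_1,\dots,C_i]=ip-\sigma_i$. By
\eqref{eq:dimN},
\begin{equation}\label{eq:count2}
  \dim\bE_j^*\cZ=\dim\cZ-\dim(\cZ\cap\cL_{j-1})
  =p-(\sigma_j-\sigma_{j-1})\ge\dim\cN_j .
\end{equation}

To describe $\Pi_j$, define $\pi:\cL_j\to\PP_{j-1}$ by
$\pi\bx=\Phi^{-1}P_{\Phi\PP_{j-1}}\bx$. Then
\begin{equation}\label{eq:Pi}
  \Pi_j=\Gamma_j-\pi\Psi .
\end{equation}
As $\Phi\PP_{j-1}=\range\bC+\cL_{j-1}$, we have
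\begin{equation}\label{eq:kerpi}
  \ker\pi=\bE_j\ker C_j\subseteq\cZ,\qquad
  \pi\cL_{j-1}=\{f\in\PP_{j-1}:f(0)=0\}.
\end{equation}
Consequently there is a subspace $\cR\subseteq\C^p$ with
\begin{equation}\label{eq:rangepi}
  \pi\cL_j=\{f\in\PP_{j-1}:f(0)\in\cR\},\qquad\dim\cR=p-d_j .
\end{equation}
If $T\bu=0$, then $\Psi\bu\in\cL_{j-1}$. So, for any $\Psi$, the polynomial
\eqref{eq:Pi} satisfies
\begin{equation}\label{eq:kerT}
  \ker T\subseteq\ker\Pi_j(0).
\end{equation}

\subsection{Preparing for the Ritz values of mirrored iterations}
\label{sec:reserve}
Let $\cJ$ be the set of $j$ with $d_j=0$ and $\cN_j\ne\{0\}$. At such an
iteration the columns $\Pi_j\bu$, $\bu\in\cN_j$, are constrained by (B), and we
must prevent them from fixing a root of $\det\Pi_j$. For this purpose we carry
one more property through the construction. Nothing is needed if $\cJ$ is empty,
so assume that it is not, and put $j_0=\min\cJ$ and $\nu=\dim\cN_{j_0}\ge1$.

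Since $d_{j_0}=0$, we have $\sigma_{j_0}=p$, and \eqref{eq:dimN} gives
$\nu\le\sigma_{j_0-1}$. In particular, $j_0\ge2$. Also $\nu<p$, since otherwise
$\cN_i=\C^p$ for all $i\le j_0$, and \eqref{eq:dimN} would give
$\sigma_{j_0}=0$.

Let $\Sigma$ be the finite set of nonzero roots of
$\prod_{j\in\cJ}\det\Gamma_j$, and fix $\mu\notin\Sigma\cup\{0\}$. Call a
$p\times\nu$ matrix polynomial $V$ a \emph{reserve} if
\[
  \rank V(\lambda)=\nu\quad(\lambda\in\Sigma),\qquad
  \range V(\mu)\not\subseteq\Gamma_j(\mu)\cN_j\quad(j\in\cJ).
\]
Among polynomials of bounded degree, the reserves form a Zariski open set. With
$\cF_j=\PP_j\ominus\cO_j$, the additional property is:
\begin{enumerate}
\item[(e)] if $j\ge j_0-1$ and $\cN_j\ne\{0\}$, then $\cF_j$ contains the
columns of a reserve.
\end{enumerate}

\emph{Establishing {\rm(e)}.}
Suppose that (a)--(d) hold at stage $j_0-1$. By \eqref{eq:dimN},
\[
  \dim\cF_{j_0-1}=\sum_{i=1}^{j_0-1}(p-\dim\cN_i)\ge\sigma_{j_0-1}\ge\nu,
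\]
so there is a $V$ with $\nu$ independent columns in $\cF_{j_0-1}$. For
$\lambda\neq0$, the matrix $V(\lambda)+\lambda D$ takes every value as $D$ runs
through $\C^{p\times\nu}$. Also $\dim\cN_j\le\nu<p$ for $j\in\cJ$. Hence $V+zD$
is a reserve for generic $D$, and in particular for some arbitrarily small $D$.

Let $\varepsilon:\PP_{j_0-1}\to\C^p$ be linear, vanish on $\cO_{j_0-1}$, and map
the columns of $V$ to those of $D$. We can take $\varepsilon$ as small as we
like. Then $g(f)=f+z\varepsilon(f)$ is an automorphism of $\PP_{j_0-1}$ that
fixes $\cO_{j_0-1}$ pointwise and preserves $z\PP_{i-1}$ for $1\le i<j_0$.
Replace $\Phi$ by $\Phi g^{-1}$. Properties (a) and (b) persist. Property (c) is
trivial, because $\cU_{j_0-1}\subseteq\ker C_{j_0}=\{0\}$. Property (d) is
vacuous, because $\cN_i\ne\{0\}$ and $d_i\ge1$ for $i<j_0$. The new space
$\cF_{j_0-1}$ is the image of the old one under $g$, so it contains the columns
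of $V+zD$.

\emph{Preserving {\rm(e)}.}
Let $j\ge j_0$ with $\cN_j\neq\{0\}$, and let $V$ be a reserve with columns in
$\cF_{j-1}$. If (A) and (B) hold, then
$\Phi\cO_j=\Phi\cO_{j-1}\oplus\range\psi$, and $\psi\psi^*$ is the orthogonal
projector onto $\range\psi$. So the columns of
\[
  V_\psi=V-\Gamma_j\,\psi^*\Phi V
\]
lie in $\cF_j$. This formula defines $V_\psi$ for every linear map
$\psi:\cN_j\to\cZ$. It is affine in $\psi^*$, and $V_0=V$ is a reserve. Thus
$V_\psi$ is a reserve outside the zero set of a nonzero polynomial in the
entries of $\psi^*$. The complex conjugate of that polynomial is a polynomial in
the entries of $\psi$. Hence the condition
\begin{enumerate}
\item[(E)] $V_\psi$ is a reserve
\end{enumerate}
is generic in $\psi$, and together with (A) and (B) it gives (e) at stage $j$.
We regard (E) as vacuous if $\cJ$ is empty, $j<j_0$, or $\cN_j=\{0\}$.

\subsection{Carrying out one iteration}
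There are three cases.

\emph{Case 1: $\cN_j=\{0\}$.}
Condition (B) is vacuous. By Lemma~\ref{lem:constant}, there is a monic matrix
polynomial $\Pi$ of degree $j$ with $\det\Pi=\chi_j$ and $\range\Pi(0)=\cR$. By
\eqref{eq:rangepi}, there is a $\Psi_0:\C^p\to\cL_j\ominus\ker\pi$ with
$\pi\Psi_0=\Gamma_j-\Pi$. The subspaces $\ker\Pi(0)$ and $\Lambda_{j-1}$ have
dimension at most $d_j$, so a generic linear map $J:\C^p\to\ker C_j$ is
injective on each of them. Take $\Psi=\Psi_0+\bE_jJ$. By \eqref{eq:Pi} and
\eqref{eq:kerpi}, we get $\Pi_j=\Pi$ and $P_{\ker C_j}T=J$, which give (d) and
(C). By \eqref{eq:kerT}, $\ker T\subseteq\ker\Pi(0)\cap\ker J=\{0\}$, which is
(A).

\emph{Case 2: $\cN_j\ne\{0\}$ and $d_j\ge1$.}
No $\chi_j$ is given. Consider the vector space of all $\Psi:\C^p\to\cL_j$ with
$\Psi\cN_j\subseteq\cZ$. By \eqref{eq:count2}, it contains a map satisfying (A).
By \eqref{eq:count1}, some $J:\C^p\to\ker C_j$ is injective on $\Lambda_{j-1}$.
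The map $\bE_jJ$ satisfies (C), and it belongs to our vector space by
\eqref{eq:kerpi}. Both conditions are Zariski open, so some $\Psi$ in this space
satisfies both. Keep this $\Psi$ fixed on a complement of $\cN_j$ and let
$\psi:\cN_j\to\cZ$ vary. Then (A), (C) and (E) are generic in $\psi$. As
$\dim\cN_j\le\dim\cZ$, Lemma~\ref{lem:isometry} provides an isometry $\psi$
satisfying all three.

\emph{Case 3: $j\in\cJ$.}
Here $\Lambda_{j-1}=\{0\}$ by \eqref{eq:count1}, so (C) is trivial. The map
$\pi:\cL_j\to\PP_{j-1}$ is bijective. Since
$\Phi\cO_{j-1}\subseteq\Phi\PP_{j-1}$, it maps $\cZ$ onto $\cF_{j-1}$. Put
$r=\dim\cN_j\le\nu$ and
\[
  e(\lambda)=\dim\bigl(\Gamma_j(\lambda)\cN_j+\cF_{j-1}(\lambda)\bigr),
  \qquad\cF_{j-1}(\lambda)=\{f(\lambda):f\in\cF_{j-1}\}.
\]
We claim that $e(\lambda)\ge r$ for every $\lambda\in\C$. The maps
$\bx\mapsto(\pi\bx)(0)$ and $\bx\mapsto\bE_j^*\bx$ on $\cL_j$ have the same
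kernel $\cL_{j-1}$, so $\dim\cF_{j-1}(0)\ge r$ by \eqref{eq:count2}. For
$\lambda\in\Sigma$, property (e) gives $\dim\cF_{j-1}(\lambda)\ge\nu\ge r$. For
all other $\lambda$, the matrix $\Gamma_j(\lambda)$ is nonsingular. This proves
the claim. Property (e) also gives $e(\mu)>r$.

By Lemma~\ref{lem:generic}, for generic $\psi:\cN_j\to\cZ$ the map
$\bu\mapsto(\Gamma_j\bu-\pi\psi\bu)(\lambda)$ is injective on $\cN_j$ for every
$\lambda\in\C$. By Lemma~\ref{lem:isometry}, we can choose an isometry $\psi$
that has this property and satisfies (E). Lemma~\ref{lem:completion} then
provides a monic $\Pi$ of degree $j$ that equals $\Gamma_j-\pi\psi$ on $\cN_j$
and has determinant $\chi_j$. Take $\Psi=\pi^{-1}(\Gamma_j-\Pi)$. This map
extends $\psi$, so (B) holds, and $\Pi_j=\Pi$, so (d) holds. Finally,
$\chi_j(0)\ne0$, and (A) follows from \eqref{eq:kerT}.

\subsection{Completion of the proof}
\begin{proof}[Proof of Proposition~\ref{prop:cycle}]
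Run the construction up to stage $M$. If $\cJ$ is not empty, make the adjustment
of Section~\ref{sec:reserve} after stage $j_0-1$. By (b), the resulting inner
product extends the given one. Statement (i) follows from \eqref{eq:tail}, and
(ii) is (d).

Statement (iii) is the predictable degree property of a column reduced matrix
polynomial \cite{F}, and we verify it directly. Choose a basis
$\bu_1,\dots,\bu_p$ of $\C^p$ that contains a basis of each member of the chain
$\cU_0\subseteq\dots\subseteq\cU_M=\C^p$. Let $\delta_a$ be the least $j$ with
$\bu_a\in\cU_j$. By \eqref{eq:tail}, $Q_M\bu_a=Q_{\delta_a}\bu_a$. This
polynomial has degree at most $\delta_a$, and its coefficient at $z^{\delta_a}$
is $Y_{\delta_a}\bu_a$. These $p$ coefficients are linearly independent, because
$\cU_j\cap\ker Y_j=\cU_{j-1}$ for $j\ge1$ by \eqref{eq:Y}, and the sum
$\sum_jY_j\cU_j$ is direct by (c). Hence, for scalar polynomials $\varphi_a$,
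\[
  \deg\Bigl(Q_M\sum_a\varphi_a\bu_a\Bigr)=\max_a(\deg\varphi_a+\delta_a).
\]
This is at most $M$ exactly when, for each $j$, the coefficient of $z^j$ in
$\sum_a\varphi_a\bu_a$ involves only vectors $\bu_a$ with $\delta_a\le M-j$.
That is (iii).
\end{proof}

\section{Prescribing the behavior of restarted bl-GMRES}\label{sec:restart}

We can now show that the restrictions of Definition~\ref{def:admissible} are the
only ones.

\begin{theorem}\label{thm:main}
Let $M_1\le\dots\le M_{\ell-1}$ and $M_\ell$ be positive integers, and let
$G_j^{(k)}$, $0\le j\le M_k$, $1\le k\le\ell$, be positive definite $p\times p$
matrices. They are the residual Gram matrices of restarted bl-GMRES with cycle
lengths $M_1,\dots,M_\ell$ for some system \eqref{eq:system} if and only if they
form an admissible sequence.

Moreover, suppose that the sequence is admissible, and choose
\begin{itemize}
\item any order
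$\displaystyle n\ge n_0:=p+\sum_{k=1}^{\ell}\sum_{j=1}^{M_k}\rho_j^{(k)}$;
\item any $n$ nonzero complex numbers;
\item for each free iteration, any monic polynomial $\chi_j^{(k)}$ of degree
$jp$ compatible with $d_j^{(k)}$.
\end{itemize}
Then the sequence is generated by a system of order $n$ such that $A$ has the
chosen numbers as its eigenvalues, and the Ritz values at each free iteration
are the roots of $\chi_j^{(k)}$, all counted with multiplicity.
\end{theorem}

\begin{proof}
Necessity follows from Lemma~\ref{lem:basic}(i) and
Proposition~\ref{prop:necessary}. Let the sequence be admissible. The subspaces
$\cN_j^{(k)}$ decrease with $j$, by monotonicity, and \eqref{eq:mirror} is
exactly \eqref{eq:dimN}.

\emph{Joining the cycles.}
We construct, for $k=1,\dots,\ell$ in turn, an inner product on $\PP_{M_k}$ that
satisfies (i)--(iii) of Proposition~\ref{prop:cycle} for the data of cycle $k$.
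Let $Q^{(k)}$ be its last residual polynomial $Q_{M_k}$, and put
\[
  \Theta_1=I,\qquad\Theta_{k+1}=\Theta_kQ^{(k)},\qquad
  \cW_k=\Theta_1\PP_{M_1}+\dots+\Theta_k\PP_{M_k}\subseteq\PP .
\]
Since $\Theta_k(0)=I$, multiplication by $\Theta_k$ is injective on $\PP$. At
the same time we construct an inner product on $\cW_k$ for which
$\Theta_i:\PP_{M_i}\to\cW_k$ is an isometry for every $i\le k$, and we show that
\begin{equation}\label{eq:invariant}
  \cW_k\cap\Theta_k\PP=\Theta_k\PP_{M_k}\qquad\text{if }k<\ell .
\end{equation}

For $k=1$, apply Proposition~\ref{prop:cycle} with all $\cN_j=\{0\}$. Then
$\cW_1=\PP_{M_1}$, and \eqref{eq:invariant} is trivial.

Suppose that $k<\ell$ cycles have been constructed, and write
$\cN_j=\cN_j^{(k+1)}$ and $\cN_0=\C^p$. By \eqref{eq:invariant}, we have
$\Theta_{k+1}f\in\cW_k$ if and only if $\deg(Q^{(k)}f)\le M_k$. Conclusion (iii)
for cycle $k$ therefore gives
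\begin{equation}\label{eq:overlap}
  \cW_k\cap\Theta_{k+1}\PP=\Theta_{k+1}\bigoplus_{j=0}^{M_k}z^j\cN_j .
\end{equation}
In particular,
\[
  \cW_k\cap\Theta_{k+1}\PP_{M_{k+1}}=\Theta_{k+1}\cO,\qquad
  \cO=\bigoplus_{j=0}^{M_{k+1}}z^j\cN_j .
\]
The space $\cO$ inherits an inner product from $\cW_k$, in which the norm of $f$
is the norm of $Q^{(k)}f$ in $\PP_{M_k}$. We check \eqref{eq:inherit}. For
$\bu\in\C^p$, we have
$\|Q^{(k)}\bu\|^2=\bu^*G_{M_k}^{(k)}\bu=\bu^*G_0^{(k+1)}\bu$. For $j\ge1$ and
$\bu\in\cN_j$, the polynomial $z^jQ^{(k)}\bu$ lies in $z\PP_{M_k-1}$, which is
orthogonal to $Q^{(k)}\C^p$ by \eqref{eq:QPi}.

Proposition~\ref{prop:cycle} now extends the inherited inner product to
$\PP_{M_{k+1}}$. Transport the extension to $\Theta_{k+1}\PP_{M_{k+1}}$. This
space and $\cW_k$ then carry inner products that agree on their intersection.
Declaring the two orthogonal complements of the intersection to be mutually
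orthogonal defines an inner product on their sum $\cW_{k+1}$ that extends both.
Furthermore,
\[
  \dim\cW_{k+1}-\dim\cW_k=\dim\PP_{M_{k+1}}-\dim\cO
  =\sum_{j=1}^{M_{k+1}}\rho_j^{(k+1)} .
\]
If $k+1<\ell$, then $M_k\le M_{k+1}$, so the space \eqref{eq:overlap} is
contained in $\Theta_{k+1}\PP_{M_{k+1}}$. Hence
\[
  \cW_{k+1}\cap\Theta_{k+1}\PP
  =(\cW_k\cap\Theta_{k+1}\PP)+\Theta_{k+1}\PP_{M_{k+1}}
  =\Theta_{k+1}\PP_{M_{k+1}},
\]
which is \eqref{eq:invariant} for $k+1$. This completes the induction, and
$\dim\cW_\ell=n_0$.

\emph{Constructing the system.}
Let $\iota:\cW_\ell\to\C^n$ be a linear isometry, and put
$\cD=\sum_k\Theta_k\PP_{M_k-1}$. Both $\cD$ and $z\cD$ lie in $\cW_\ell$. Define
$\bB$, and define $A$ on $\iota\cD$, by
\begin{equation}\label{eq:defA}
  \bB\bu=\iota(\bu)\quad(\bu\in\C^p),\qquad
  A\,\iota(f)=\iota(zf)\quad(f\in\cD).
\end{equation}
The equation $zf=\lambda f$ has no nonzero polynomial solution. So, by
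Lemma~\ref{lem:pole}, $A$ extends to $\C^n$ with the chosen eigenvalues. In
particular, the extension is nonsingular.

We claim that $\bR_0^{(k)}\bu=\iota(\Theta_k\bu)$ for every $k\le\ell$. This
holds for $k=1$. If it holds for $k$, then \eqref{eq:defA} gives
$f(A)\circ\bR_0^{(k)}=\iota(\Theta_kf)$ for all $f\in\PP_{M_k}$, and this map is
an isometry. By Lemma~\ref{lem:model}, cycle $k$ has the prescribed Gram
matrices and Ritz values. It ends with
$\bR_{M_k}^{(k)}\bu=\iota(\Theta_kQ^{(k)}\bu)$, which is the claim for $k+1$.
\end{proof}

\begin{remark}
Under the hypothesis of Theorem~\ref{thm:source}, all $\rho_j^{(k)}$ equal $p$.
Then \eqref{eq:mirror} is vacuous and every iteration is free. With the last
cycle stopped after $M-1$ iterations, as it is there, we get $n_0=\ell Mp$, the
same order. End-of-cycle stagnation can only lower $n_0$. For $p=1$, condition
\eqref{eq:mirror} is the mirroring rule of \cite{DM20}. For cycles of length
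one, it says that $\rank(G_0^{(k)}-G_1^{(k)})$ is non-increasing in $k$.
\end{remark}

In orders large enough for the unrestarted block Krylov matrix to have full
column rank, more than the eigenvalues can be kept.

\begin{corollary}\label{cor:similar}
Take an admissible sequence and polynomials $\chi_j^{(k)}$ as in
Theorem~\ref{thm:main}, and let $t=M_1+\dots+M_\ell$. Suppose that $A_0$ is
nonsingular and that $[\bB_0,A_0\bB_0,\dots,A_0^t\bB_0]$ has rank $(t+1)p$. Then
there is a nonsingular $S$ such that $(SA_0S^{-1},S\bB_0)$ generates the
prescribed Gram matrices and Ritz values.
\end{corollary}

\begin{proof}
The map $f\mapsto f(A_0)\circ\bB_0$ is injective on $\PP_t$, which contains
$\cW_\ell$. Choose a nonsingular $S$ for which
$\iota(f)=S\bigl(f(A_0)\circ\bB_0\bigr)$ is an isometry on $\cW_\ell$. The pair
$(SA_0S^{-1},S\bB_0)$ then satisfies \eqref{eq:defA}.
\end{proof}

For instance, $A_0$ may be any nonsingular block companion matrix with more than
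$t$ block rows, and $\bB_0$ the first block column of the identity. In this way
one prescribes a matrix polynomial for $A$, as in \cite{KS}, and the unrestarted
block Arnoldi process has no premature breakdown.

The next statement makes precise that the directions of stagnation after a
restart are arbitrary.

\begin{corollary}\label{cor:directions}
Let an admissible sequence be given for $\ell-1\ge1$ cycles of non-decreasing
lengths, and let
$\C^p=\cS_0\supseteq\cS_1\supseteq\dots\supseteq\cS_{M_\ell}$ be subspaces. The
sequence has an attainable continuation by one cycle of length $M_\ell$, with
positive definite Gram matrices and $\ker(G_0^{(\ell)}-G_j^{(\ell)})=\cS_j$ for
all $j$, if and only if
\[
  \dim\cS_{j-1}-\dim\cS_j\le\rho_j^{(\ell)},\qquad1\le j\le M_\ell .
\]
\end{corollary}

\begin{proof}
The inequalities are \eqref{eq:mirror} for the last cycle. If they hold, take
$G_j^{(\ell)}=G_{M_{\ell-1}}^{(\ell-1)}-\eta\sum_{i=1}^j(I-P_{\cS_i})$ with a
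small $\eta>0$, and apply Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
The length of a stagnation is not mirrored either. Let $p=2$, and suppose that
one right-hand side stagnates throughout a cycle of length $M$ while the other
residual decreases in the last iteration. Then $\rho_j=1$ for $1\le j\le M$ in
the next cycle. We may take $\dim\cS_1=1$ and $\cS_j=\{0\}$ for $j\ge2$ in the
proof above. The resulting cycle stagnates in no direction from its second
iteration on, however large $M$ is.
\end{remark}

\begin{remark}[The restriction to free iterations cannot be dropped]
Consider any system generating \eqref{eq:example}, and let $\bR=\bR_0^{(2)}$.
The first column of $\bR^*A\bR$ vanishes by \eqref{eq:right-null}, and its
second row vanishes by Lemma~\ref{lem:basic}(ii). Since $\bR^*\bR$ is diagonal,
both Ritz values in the second cycle are zero, although $z(z-1)$ is compatible
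with $d_1^{(2)}=1$.
\end{remark}

\begin{remark}[The hypothesis on the cycle lengths cannot be dropped]
Let $p=1$ and $(M_1,M_2,M_3)=(2,1,2)$. A sequence that is constant except for a
decrease at the very last iteration is admissible. It is not attainable, because
the third cycle would start from the same residual as the first and would repeat
it.
\end{remark}

\section{Conclusions and future work}\label{sec:conclusions}

For non-decreasing cycle lengths and matrices of large enough order,
monotonicity and the rank inequalities \eqref{eq:mirror} describe exactly the
convergence behavior of restarted bl-GMRES without breakdown. The eigenvalues
and the Ritz values at free iterations impose no further restriction beyond
Definition~\ref{def:compatible}.

Several questions are not answered here. We have not treated singular Gram
matrices, or cycle lengths that decrease before the last cycle. We do not claim
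that $n_0$ is the least order in which a given sequence can occur. Finally, the
Ritz values at iterations that are not free can be subject to additional
constraints, which remain to be described.

\appendix
\section{Auxiliary results}\label{app}

We use Wonham's pole assignment theorem \cite{W}, combined with the eigenvector
test for observability \cite{H}, in the following form.

\begin{lemma}\label{lem:pole}
Let $\cD$ be a subspace of a complex vector space $\cX$ of finite dimension
$n\ge1$. Let $H:\cD\to\cX$ be linear, and suppose that $H\bx=\lambda\bx$ with
$\bx\in\cD$ and $\lambda\in\C$ implies $\bx=0$. Then every monic polynomial of
degree $n$ is the characteristic polynomial of an extension of $H$ to $\cX$.
\end{lemma}

Indeed, extend $H$ arbitrarily and write $\cD=\ker C$. The hypothesis says that
$(C,H)$ is observable, so the characteristic polynomial of $H+LC$ can be
assigned by the choice of $L$.

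\begin{lemma}\label{lem:completion}
Let $\Pi$ be a monic $p\times p$ matrix polynomial of degree $j\ge1$. Let
$\cN\subseteq\C^p$ be a subspace on which $\Pi(\lambda)$ is injective for every
$\lambda\in\C$. For every monic $\chi$ of degree $jp$, there is a monic matrix
polynomial of degree $j$ that agrees with $\Pi$ on $\cN$ and has determinant
$\chi$.
\end{lemma}

\begin{proof}
On $\cD=\{f\in\PP_{j-1}:\bff_{j-1}\in\cN\}$, define
$Hf=zf-\Pi\bff_{j-1}\in\PP_{j-1}$. If $Hf=\lambda f$, then
$(z-\lambda)f=\Pi\bff_{j-1}$. Evaluating at $\lambda$ gives $\bff_{j-1}=0$, and
hence $f=0$. By Lemma~\ref{lem:pole}, $H$ has an extension $H'$ to $\PP_{j-1}$
with characteristic polynomial $\chi$. Since $H'f=zf$ on $\PP_{j-2}$, the
operator $H'$ is the block companion operator of the polynomial
$\Pi'\bu=z^j\bu-H'(z^{j-1}\bu)$. This $\Pi'$ has the required properties.
\end{proof}

\begin{lemma}\label{lem:constant}
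Let $\cR\subseteq\C^p$ have dimension $p-d$, and let $\chi$ be monic of degree
$jp$, $j\ge1$, and compatible with $d$. Then there is a monic $p\times p$ matrix
polynomial $\Pi$ of degree $j$ with $\det\Pi=\chi$ and $\range\Pi(0)=\cR$.
\end{lemma}

\begin{proof}
Factor $\chi=\varphi_1\cdots\varphi_p$ into monic polynomials of degree $j$, of
which exactly the first $s$ vanish at $0$. By compatibility, $s=0$ if $d=0$, and
we can arrange that $s\ge d$ if $d\ge1$. The upper triangular polynomial
\[
  \diag(\varphi_1,\dots,\varphi_p)+\sum_{a=1}^{s-d}\be_a\be_{a+1}^T
\]
has determinant $\chi$, and its value at $0$ has rank $(s-d)+(p-s)=p-d$. A
constant similarity transformation moves the range of that value to $\cR$.
\end{proof}

\begin{lemma}\label{lem:generic}
Let $\Gamma$ be a $p\times r$ matrix polynomial and $\cF\subseteq\PP$ a
finite-dimensional subspace. Suppose that
$e(\lambda)=\dim(\range\Gamma(\lambda)+\cF(\lambda))$ is at least $r$ for every
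$\lambda\in\C$ and exceeds $r$ for some $\lambda$. Then, for a generic
$p\times r$ matrix polynomial $V$ with columns in $\cF$, the matrix
$\Gamma(\lambda)+V(\lambda)$ has rank $r$ for every $\lambda\in\C$.
\end{lemma}

\begin{proof}
Fix $\lambda$, and let $s=\dim\cF(\lambda)$. The kernel of
$\Gamma(\lambda)+V(\lambda)$ lies in the space
$\cY=\{\bu:\Gamma(\lambda)\bu\in\cF(\lambda)\}$, of dimension
$r-e(\lambda)+s\le s$. The affine map
$V\mapsto(\Gamma(\lambda)+V(\lambda))|_{\cY}$ is onto the space of linear maps
from $\cY$ to $\cF(\lambda)$. In that space, the non-injective maps form an
algebraic set that is empty or has codimension
$s-\dim\cY+1=e(\lambda)-r+1$.

The number $e(\lambda)$ is the rank of a polynomial matrix, so it exceeds $r$
for all but finitely many $\lambda$. The set of $V$ that fail at $\lambda$
therefore has codimension at least one for every $\lambda$, and at least two for
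all but finitely many. It follows that the algebraic set of failing pairs
$(\lambda,V)$ has smaller dimension than the space of all $V$. Its projection is
thus contained in a proper algebraic subset of that space.
\end{proof}

\begin{lemma}\label{lem:isometry}
Let $\cN$ and $\cZ$ be complex inner product spaces with
$1\le\dim\cN\le\dim\cZ<\infty$. Any finite collection of generic properties of
linear maps $\cN\to\cZ$ is satisfied simultaneously by some isometry.
\end{lemma}

\begin{proof}
It suffices to show that a polynomial $q$ vanishing on all isometries is zero.
Use orthonormal bases, and let $I_0$ consist of the first $\dim\cN$ columns of
the identity of order $\dim\cZ$. The entire function $X\mapsto q(e^XI_0)$
vanishes on the skew-Hermitian matrices. These form a real form of the space of
all square matrices, so the function vanishes identically. Every nonsingular
matrix is an exponential. Hence $q$ vanishes on all injective maps, which are
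dense.
\end{proof}

\begin{thebibliography}{99}

\bibitem{DM12} J.~Duintjer Tebbens and G.~Meurant, \emph{Any Ritz value behavior
is possible for Arnoldi and for GMRES}, SIAM J. Matrix Anal. Appl. 33 (2012),
958--978.

\bibitem{DM20} J.~Duintjer Tebbens and G.~Meurant, \emph{On the residual norms,
the Ritz values and the harmonic Ritz values that can be generated by restarted
GMRES}, Numer. Algorithms 84 (2020), 1329--1352.

\bibitem{F} G.~D. Forney, Jr., \emph{Minimal bases of rational vector spaces,
with applications to multivariable linear systems}, SIAM J. Control 13 (1975),
493--520.

\bibitem{GPS} A.~Greenbaum, V.~Pt\'ak and Z.~Strako\v s, \emph{Any nonincreasing
convergence curve is possible for GMRES}, SIAM J. Matrix Anal. Appl. 17 (1996),
465--469.

\bibitem{H} M.~L.~J. Hautus, \emph{Controllability and observability conditions
of linear autonomous systems}, Indag. Math. 31 (1969), 443--448.

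\bibitem{KS} M.~Kub\'inov\'a and K.~M. Soodhalter, \emph{Admissible and
attainable convergence behavior of block Arnoldi and GMRES}, SIAM J. Matrix
Anal. Appl. 41 (2020), 464--486.

\bibitem{RV} M.~Rinelli and R.~Vandebril, \emph{Block Krylov subspaces and
orthogonal matrix polynomials: a structural correspondence with applications to
unitary matrices}, arXiv:2605.16954 (2026).

\bibitem{SG} V.~Simoncini and E.~Gallopoulos, \emph{Convergence properties of
block GMRES and matrix polynomials}, Linear Algebra Appl. 247 (1996), 97--119.

\bibitem{S17} K.~M. Soodhalter, \emph{Stagnation of block GMRES and its
relationship to block FOM}, Electron. Trans. Numer. Anal. 46 (2017), 162--189.

\bibitem{S25} K.~M. Soodhalter, \emph{Admissible and attainable convergence
behavior with stagnation mirroring in restarted (block) GMRES},
arXiv:2509.17077 (2025).

\bibitem{VL} E.~Vecharynski and J.~Langou, \emph{Any admissible
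cycle-convergence behavior is possible for restarted GMRES at its initial
cycles}, Numer. Linear Algebra Appl. 18 (2011), 499--511.

\bibitem{W} W.~M. Wonham, \emph{On pole assignment in multi-input controllable
linear systems}, IEEE Trans. Automat. Control 12 (1967), 660--665.

\end{thebibliography}

\end{document}
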